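\documentclass[11pt, reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\b{\mathbb}
\def\phi{\varphi}
\def\epsilon{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of Voit's oscillatory estimate for spherical functions of
$GL_n/U_n$ and of the associated central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G=GL_n(\b F)$ and $K=U_n(\b F)$, where $\b F=\b R$ or $\b C$. Voit proved that the
spherical functions of $(G,K)$ and their first moment function $m_{\bf 1}$ satisfy
$$|\phi_{i\rho+\lambda}(g)-e^{i\lambda\cdot m_{\bf 1}(g)}|\le C(n)\|\lambda\|^2
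\qquad(g\in G,\ \lambda\in\b R^n),$$
and deduced a central limit theorem for the logarithms of the singular values of
$K$-biinvariant random walks with finite second moments. We derive both results from
one elementary lemma, which rests on a dimension count and on the distribution of a
single coordinate of a random unit vector. In an appendix we find the best quadratic
form in $\lambda$ for the right hand side. In particular, $C(n)=\pi^2$ works for all $n$.
\end{abstract}

\section{Introduction}

Fix $n\ge2$ and $\b F\in\{\b R,\b C\}$, and write $d:=\dim_{\b R}\b F$,
$G:=GL_n(\b F)$ and $K:=U_n(\b F)$. For $g\in G$ with singular values
$\sigma_1\ge\dots\ge\sigma_n>0$ we put
$\ln\sigma_{sing}(g):=(\ln\sigma_1,\ldots,\ln\sigma_n)$. Let $X_1,X_2,\ldots$ be
independent random matrices whose common law $\nu\in M^1(G)$ is $K$-biinvariant, and
let $S_k:=X_1\cdots X_k$ with $S_0:=I_n$. In \cite{V1}, Voit obtained a central limit
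theorem (CLT) for $\ln\sigma_{sing}(S_k)$, with explicit drift and covariance, from an
estimate for spherical functions which is uniform on $G$. The purpose of this note is a
short proof of both results.

To state them, let $\Delta_r$ be the upper left $r\times r$ minor, $\Delta_0:=1$, and
define the row vector
\begin{equation}\label{def-H}
H(g):=(H_1(g),\ldots,H_n(g)),\qquad
H_r(g):=\ln\frac{\Delta_r(g^*g)}{\Delta_{r-1}(g^*g)}\qquad(g\in G).
\end{equation}
Throughout, $U$ is a Haar distributed random element of $K$ which is independent of the
$X_k$. In the parametrization of \cite{V1}, where $\rho$ is the half sum of positive
roots and $\lambda_{n+1}:=0$, the spherical functions are the Harish-Chandra integrals
\begin{equation}\label{int-rep}
\phi_{i\rho+\lambda}(g)
=\int_K\prod_{r=1}^n\Delta_r(u^*gg^*u)^{i(\lambda_r-\lambda_{r+1})}\,du
=E\bigl(e^{i\lambda\cdot H(g^*U)}\bigr).
\end{equation}
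We use nothing about them beyond this formula. The moment functions of first and second
order of \cite{V1} are the vector and the matrix
\begin{equation}\label{moments}
m_{\bf 1}(g):=E\bigl(H(g^*U)\bigr),\qquad
m_{\bf 2}(g):=E\bigl(H(g^*U)^tH(g^*U)\bigr).
\end{equation}
The oscillatory estimate is the following.

\begin{theorem}[{\cite[Theorem 1.1]{V1}}]\label{osc}
With a constant $C$ depending only on $n$,
$$|\phi_{i\rho+\lambda}(g)-e^{i\lambda\cdot m_{\bf 1}(g)}|\le C\|\lambda\|^2
\qquad(g\in G,\ \lambda\in\b R^n).$$
\end{theorem}

The measure $\nu$ is said to have finite second moments if the diagonal entries of
$m_{\bf 2}$ are $\nu$-integrable. One then sets
$$m_{\bf 1}(\nu):=\int_G m_{\bf 1}\,d\nu,\qquad
\Sigma^2(\nu):=\int_G m_{\bf 2}\,d\nu-m_{\bf 1}(\nu)^tm_{\bf 1}(\nu).$$

\begin{theorem}[{\cite[Theorem 1.2]{V1}}]\label{clt}
For every $K$-biinvariant $\nu\in M^1(G)$ with finite second moments, the laws of
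$$\frac1{\sqrt k}\bigl(2\ln\sigma_{sing}(S_k)-k\,m_{\bf 1}(\nu)\bigr)$$
converge weakly to $N(0,\Sigma^2(\nu))$ as $k\to\infty$.
\end{theorem}

Let us compare our argument with earlier ones. The proof of Theorem \ref{osc} in
\cite{V1}, which is taken up again and extended in \cite{V2}, expands the minors in
(\ref{int-rep}) as polynomials in the $\sigma_j^2$. This reduces the problem to the
integrability of negative powers of minors of $U$, which is then checked by means of the
$KAK$-decomposition of $U_n(\b C)$, the density of a truncated Haar matrix, and special
coordinates on a matrix ball. One can shorten this route with the Cauchy--Binet formula
and the Gaussian factorization in the proof of \cite[Lemma 9]{Re}, but it still passes
through the study of random determinants.

CLTs of the above type go back to Tutubalin \cite{Tu} and Virtser \cite{Vi}; for the
general theory see \cite{BL} and \cite{BQ}. The proof closest to ours is that of Reddy
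\cite[Section 4]{Re}. He also approximates $\ln\sigma_{sing}(S_k)$ by a sum of i.i.d.\
Gram--Schmidt terms, and he controls the error by expansions in minors and the simplicity
of the Lyapunov spectrum. For Gaussian factors, a related quantitative comparison is
due to Hanin and Paouris \cite{HP}. The fact that the Gram--Schmidt process produces
sums of i.i.d.\ vectors (Lemma \ref{iid} below) is classical; see Newman \cite{N} and
\cite[Appendix B]{GS}.

Our simplification lies in the comparison of $H(gU)$ with $2\ln\sigma_{sing}(g)$. We
bound each component of the difference from below in terms of one coordinate of a random
unit vector. Upper bounds are then unnecessary, because the components add up to zero.
Both theorems follow in a few lines, with no expansion of minors, no distribution theory
for determinants, and no information about Lyapunov exponents. The lower bound uses the
dimension count from the proof of the Courant--Fischer theorem. A similar reduction to a
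random unit vector, for inverses of submatrices of $U$, appears in
\cite[Section 2]{U}.

A separate symmetry argument removes the dependence on $n$ from Theorem \ref{osc}. With
the trigamma function $\psi'$, put $c_j:=\psi'(dj/2)=\sum_{l\ge0}(l+dj/2)^{-2}$ and
$$q(\lambda):=\sum_{1\le r<s\le n}(c_{s-r}-c_{s-r+1})(\lambda_r-\lambda_s)^2 .$$

\begin{theorem}\label{sharp}
For all $g\in G$ and $\lambda\in\b R^n$,
$$|\phi_{i\rho+\lambda}(g)-e^{i\lambda\cdot m_{\bf 1}(g)}|
\le\tfrac12q(\lambda)\le 2c_1\|\lambda\|^2,$$
where $2c_1=\pi^2$ for $\b F=\b R$ and $2c_1=\pi^2/3$ for $\b F=\b C$. Moreover, $q$ is
the smallest quadratic form for which the first inequality holds for all $g$ and
$\lambda$.
\end{theorem}

Theorem \ref{osc} is proved in Section 2 and Theorem \ref{clt} in Section 3. These two
sections make no use of the appendix, which contains the proof of Theorem \ref{sharp}.

\section{Proof of the oscillatory estimate}

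By the Gram--Schmidt process, each $g\in G$ has a unique factorization
$g=\kappa(g)T(g)$, where $\kappa(g)\in K$ and $T(g)=(t_{rs})$ is upper triangular with
positive diagonal. As $\Delta_r(g^*g)=t_{11}^2\cdots t_{rr}^2$, we have
\begin{equation}\label{gram}
e^{H_r(g)}=t_{rr}^2,
\end{equation}
which is the squared distance of the $r$-th column of $g$ from the span of the preceding
columns. The following lemma is the basis of both theorems.

\begin{lemma}\label{key}
There is a constant $C_0=C_0(n)$ such that
$$E\bigl(\|H(gU)-2\ln\sigma_{sing}(g)\|^2\bigr)\le C_0\qquad\text{for all }g\in G.$$
\end{lemma}

\begin{proof}
Put $D:=H(gU)-2\ln\sigma_{sing}(g)$. Let $u_1,\ldots,u_n$ be the columns of $U$, and let
$e_1,\ldots,e_n$ be an orthonormal basis of $\b F^n$ with $g^*ge_j=\sigma_j^2e_j$.

Fix $r$ and condition on $u_1,\ldots,u_{r-1}$. Then $u_r$ is uniformly distributed on the
unit sphere of $V:=\{u_1,\ldots,u_{r-1}\}^\perp$. Since $\dim V=n-r+1$, we can fix a unit
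vector $v\in V\cap\spn(e_1,\ldots,e_r)$. Every $x\in u_r+\spn(u_1,\ldots,u_{r-1})$
satisfies
$$\|gx\|^2\ \ge\ \sigma_r^2\sum_{j=1}^r|e_j^*x|^2\ \ge\ \sigma_r^2\,|v^*x|^2
\ =\ \sigma_r^2\,|v^*u_r|^2 .$$
By (\ref{gram}), the minimum of the left hand side over these $x$ is $e^{H_r(gU)}$. Hence
$$D_r\ge\ln|v^*u_r|^2 .$$
Here $v^*u_r$ is one coordinate of a uniform unit vector in $V$. Thus $|v^*u_r|^2$ equals
$1$ for $r=n$, and it is beta distributed with parameters $d/2$ and $d(n-r)/2$ for $r<n$.
Averaging over $u_1,\ldots,u_{r-1}$, we see that $D_r^-:=\max(-D_r,0)$ satisfies
$E((D_r^-)^2)\le b_r$, where $b_n:=0$ and
$$b_r:=\frac{1}{B(d/2,\,d(n-r)/2)}\int_0^1(\ln t)^2\,t^{d/2-1}(1-t)^{d(n-r)/2-1}\,dt
<\infty\qquad(r<n).$$

Finally, $\sum_rD_r=\ln\det(U^*g^*gU)-\ln\det(g^*g)=0$. Therefore
$\|D\|\le\sum_r|D_r|=2\sum_rD_r^-$, and $E(\|D\|^2)\le4n\sum_rb_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{osc}]
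The random variable $Y:=\lambda\cdot(H(g^*U)-m_{\bf 1}(g))$ has mean zero. From
(\ref{int-rep}) and $|e^{iy}-1-iy|\le y^2/2$ for $y\in\b R$ we get
\begin{equation}\label{taylor}
|\phi_{i\rho+\lambda}(g)-e^{i\lambda\cdot m_{\bf 1}(g)}|
=|E(e^{iY}-1-iY)|\le\tfrac12\Var\bigl(\lambda\cdot H(g^*U)\bigr).
\end{equation}
A variance is at most the mean square deviation from any constant. By Lemma \ref{key},
applied to $g^*$, the right hand side is thus at most $\frac12C_0\|\lambda\|^2$.
\end{proof}

\section{Moments and the proof of the central limit theorem}

We first recall why $m_{\bf 1}(\nu)$ and $\Sigma^2(\nu)$ are the drift and the covariance
of an ordinary random walk on $\b R^n$.

\begin{lemma}\label{iid}
Under the assumptions of Theorem \ref{clt}, the vectors $\xi_k:=H(S_k^*)-H(S_{k-1}^*)$,
$k\ge1$, are i.i.d.\ and square integrable, with mean $m_{\bf 1}(\nu)$ and covariance
matrix $\Sigma^2(\nu)$.
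\end{lemma}

\begin{proof}
For $g,h\in G$ we have $gh=g\kappa(h)T(h)$, and so $T(gh)=T(g\kappa(h))\,T(h)$. Comparing
diagonals gives $H(gh)=H(g\kappa(h))+H(h)$. In particular,
$\xi_k=H(X_k^*\kappa(S_{k-1}^*))$. Now $X_k$ is independent of $X_1,\ldots,X_{k-1}$, and
the law of $X_k^*u$ is the same for all $u\in K$. Hence $\xi_k$ is independent of
$X_1,\ldots,X_{k-1}$ and has the law of $H(X_1^*U)$. The statements about its moments are
obtained by integrating (\ref{moments}) with respect to $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Since $H(S_k^*)=\xi_1+\dots+\xi_k$, the classical CLT shows that
$$\frac1{\sqrt k}\bigl(H(S_k^*)-k\,m_{\bf 1}(\nu)\bigr)\longrightarrow N(0,\Sigma^2(\nu))$$
in distribution. By the invariance of $\nu$, the matrix $S_k^*U$ has the same law as
$S_k^*$, and both have the singular values of $S_k$. Conditioning on $S_k$ and using Lemma
\ref{key}, we obtain
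$$E\bigl(\|H(S_k^*)-2\ln\sigma_{sing}(S_k)\|^2\bigr)
=E\bigl(\|H(S_k^*U)-2\ln\sigma_{sing}(S_k^*)\|^2\bigr)\le C_0 .$$
Thus $(H(S_k^*)-2\ln\sigma_{sing}(S_k))/\sqrt k\to0$ in probability, and Slutsky's
theorem finishes the proof.
\end{proof}

\begin{remark}
Lemma \ref{key} also yields $\|m_{\bf 1}(g)-2\ln\sigma_{sing}(g)\|\le\sqrt{C_0}$, which is
\cite[Lemma 3.1(3)]{V1}. By the triangle inequality in $L^2$, it further shows that $\nu$
has finite second moments if and only if $\int_G\|\ln\sigma_{sing}\|^2\,d\nu<\infty$.
\end{remark}

\section{Appendix: the optimal quadratic bound}

For a square matrix $h$ all of whose minors $\Delta_r(h)$ are nonzero, let $P(h)$ be the
vector with the components $P_r(h):=\ln|\Delta_r(h)/\Delta_{r-1}(h)|^2$. For upper
triangular $T$ we have $\Delta_r(hT)=\Delta_r(h)\,t_{11}\cdots t_{rr}$. Hence, whenever one
side is defined,
\begin{equation}\label{P}
P(h^*)=P(h),\qquad P(hg)=P(h\kappa(g))+H(g)\qquad(g,h\in G).
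\end{equation}
We first compute the covariance of $P(U)$. The result is related to the
Gindikin--Karpelevich formula for the Harish-Chandra $c$-function, but we derive it
directly from the Gaussian factorization used in \cite[Lemma 9]{Re}.

\begin{lemma}\label{cov}
$P(U)$ is defined almost surely and square integrable, and
$\Var(\lambda\cdot P(U))=q(\lambda)$ for $\lambda\in\b R^n$.
\end{lemma}

\begin{proof}
Let $Z$ be an $n\times n$ matrix over $\b F$ whose $dn^2$ real coordinates are independent
standard normal variables, and let $Z_s$ be its upper left $s\times s$ block. We recall
Bartlett's decomposition. As the law of $Z_s$ is left invariant under $U_s(\b F)$, the
factor $\kappa(Z_s)$ is Haar distributed and independent of $T(Z_s)$. Given the first
$r-1$ columns of $Z_s$, the projection of the $r$-th column to their orthogonal complement
is standard normal in real dimension $d(s-r+1)$. So, by (\ref{gram}), the variables
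$\kappa(Z_s),H_1(Z_s),\ldots,H_s(Z_s)$ are independent, and $H_r(Z_s)$ is the logarithm of
a $\chi^2_{d(s-r+1)}$ variable, whence $\Var H_r(Z_s)=c_{s-r+1}$.

In particular, the variables $L_s:=\ln|\Delta_s(Z)|^2=\sum_{r\le s}H_r(Z_s)$ are square
integrable. We may take $U=\kappa(Z)$, and then $P(Z)$ and $P(U)=P(Z)-H(Z)$ are square
integrable as well. For $r\le s$, (\ref{P}) in dimension $s$ gives
$P_r(Z)=P_r(\kappa(Z_s))+H_r(Z_s)$, so that $\Cov(P_r(Z),L_s)=c_{s-r+1}$. As $H(Z)$ is
independent of $U$ and has independent components, we obtain for $r<s$
$$\Cov(P_r(U),P_s(U))=\Cov(P_r(Z),L_s-L_{s-1})=c_{s-r+1}-c_{s-r}.$$
Finally, $\sum_rP_r(U)=\ln|\det U|^2=0$, so the covariance matrix $(a_{rs})$ of $P(U)$ has
vanishing row sums. Its quadratic form is therefore
$-\sum_{r<s}a_{rs}(\lambda_r-\lambda_s)^2=q(\lambda)$.
\end{proof}

The next proof lets $g$ act on either side of a matrix coefficient and averages over one
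of the two sides. Benoist and Quint \cite[Section 4.3]{BQ} use this device to solve a
cohomological equation.

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $W$ be an independent copy of $U$, and put $A:=U^*\kappa(gW)$ and
$B:=W^*\kappa(g^*U)$. Both matrices are Haar distributed, and (\ref{P}) shows that almost
surely
$$P(A)+H(gW)=P(U^*gW)=P(W^*g^*U)=P(B)+H(g^*U).$$
Each of $W$ and $B$ is independent of $U$. Taking conditional expectations given $U$, we
find that $H(g^*U)$ and $E(P(A)\mid U)$ differ by a constant vector. Conditional
expectation does not increase variances, and so
$$\Var(\lambda\cdot H(g^*U))\le\Var(\lambda\cdot P(A))=q(\lambda).$$
With (\ref{taylor}), this proves the first inequality. Since the $c_j$ are positive and
decreasing, the second one follows by telescoping:
$$q(\lambda)\le2\sum_{r}\lambda_r^2\sum_{s\ne r}(c_{|s-r|}-c_{|s-r|+1})
\le4c_1\|\lambda\|^2 .$$

Now suppose that the first inequality holds with a quadratic form $\tilde q$ in place of
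$q$. Replacing $\lambda$ by $t\lambda$, dividing by $t^2$ and letting $t\to0$, we get
$\Var(\lambda\cdot H(g^*U))\le\tilde q(\lambda)$ for all $g$. Take
$g_\epsilon:=\diag(\epsilon,\epsilon^2,\ldots,\epsilon^n)$ with $\epsilon\downarrow0$. By
the Cauchy--Binet formula,
$\epsilon^{-r(r+1)}\Delta_r(u^*g_\epsilon^2u)\to|\Delta_r(u)|^2$ for all $u\in K$. Hence
$H(g_\epsilon U)-H(g_\epsilon W)\to P(U)-P(W)$ almost surely, and Fatou's lemma gives
\[
2q(\lambda)=E\bigl(|\lambda\cdot(P(U)-P(W))|^2\bigr)
\le\liminf_{\epsilon\downarrow0}\,2\Var(\lambda\cdot H(g_\epsilon U))
\le2\tilde q(\lambda).\qedhere
\]
\end{proof}

\end{document}
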